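\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\keywords}[1]{\vspace{0.5em}\noindent\textbf{\textit{Keywords:}} #1}

\title{On the consistency and semicontinuity of the fuzzy Tukey depth:\\
short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

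\begin{document}

\maketitle

\begin{abstract}
A recent paper of Gonz\'alez-de-la-Fuente, Nieto-Reyes and Ter\'an states that the
fuzzy Tukey depth is upper semicontinuous, and that its sample version is almost
surely uniformly consistent for continuous fuzzy random variables. We give a short
proof of the first statement in full generality. The second is false as stated: a
fuzzy set can have depth $1/2$ and yet have sample depth $0$ at every sample size.
In its place we prove that, for an arbitrary fuzzy random variable, the limiting
uniform error is at most the supremum of the masses of the atoms of the support
function and of its right limits in the level. This bound is sharp among continuous
fuzzy random variables, and it gives uniform consistency when there are no such
atoms. Its proof uses one compactness argument and the strong law of large numbers.
\end{abstract}

\keywords{Bracketing, Fuzzy random variable, Fuzzy Tukey depth, Uniform consistency,
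Upper-semicontinuity}

\section{Introduction}

The halfspace depth of \citet{tukey} ranks the points of $\R^p$ by the least
probability of a closed halfspace containing them. It is upper semicontinuous, and
its sample version converges uniformly, almost surely, for every distribution
\citep{donoho}. \citet{gnta} extended it to fuzzy data by taking the infimum, over
all directions $u$ and levels $\alpha$, of the univariate halfspace depth of the
support function.

Depths defined by such an infimum are also used for functional data \citep{mosler},
where consistency is known to be delicate. \citet{kz13} showed that infinitely many
independent coordinates can make the sample halfspace depth vanish at points of
positive depth. Consistency under additional assumptions was obtained by
\citet{kz15} for the half-region depth. \citet{gijbels} gave both counterexamples
and sufficient conditions for several non-integrated depths, including infimal ones.

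{\bf Motivation:} The fuzzy case is studied by \citet{gnt}, hereafter GNT, who have
two main theorems. Their Theorem~3.3 asserts upper-semicontinuity, and is derived
from the corresponding theorem for compact convex random sets. Their Theorem~3.7
asserts almost sure uniform consistency whenever each value $s_\X(u,\alpha)$ of the
support function has a continuous distribution. The argument given for it, the only
one we know of, has seven steps. It extracts nested subsequences, applies Egorov's
theorem twice and the Glivenko--Cantelli theorem, and then calls on empirical process
theory to pass from convergence in probability to almost sure convergence. It is
natural to ask for elementary proofs.

{\bf Contributions:} We prove upper-semicontinuity directly, for every fuzzy random
variable and for all the metrics in GNT at once (Theorem~\ref{usc}).

We do not prove Theorem~3.7 of GNT as stated, because it is false
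(Proposition~\ref{counter}). Its hypothesis allows the right limits
$s_\X(u,\alpha+)$ to have atoms. We prove instead an error bound that needs no
hypothesis (Theorem~\ref{main}) and is attained within the class considered by GNT.
It yields their conclusion as soon as the right limits also have continuous
distributions (Corollary~\ref{consistency}). For triangular and trapezoidal fuzzy
data, among others, this adds nothing to their hypothesis.

The method is the classical bracketing argument of \citet{blum} and
\citet{dehardt}, with the brackets found by compactness as in
\citet[Example~19.8]{vdv}. What makes it work here, in spite of the jumps of the
support function, is to use two brackets at each parameter value, one for each side
of the level $\alpha$. The argument is given in full, and the only limit theorem it
uses is the strong law for indicator variables. From GNT we keep the initial
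reduction to probabilities of halfspaces and the separate estimation of increments
in $u$ and in $\alpha$. The proof of Theorem~\ref{usc} merges their passage to a
dense set of levels with the use of Fatou's lemma in
\citet[Proposition~4.9]{gntb}. The counterexample adapts the mechanism of
\citet[Theorem~3]{kz13}. No result of these papers is assumed.

{\bf Organization of the paper.} Section~\ref{prelim} fixes the notation.
The results are stated in Section~\ref{results} and proved in Section~\ref{proofs}.
Section~\ref{conclusions} comments on their scope.

\section{Preliminaries, on fuzzy sets}\label{prelim}

The levels of a function $A:\R^p\to[0,1]$ are $A_\alpha:=\{x:A(x)\ge\alpha\}$, for
$\alpha\in(0,1]$, and the closure $A_0$ of their union. We write $\Fc$ for the class
of those $A$ whose levels are all non-empty, compact and convex, and call its members
fuzzy sets. For $u$ in the unit sphere $\Sp$ and $\alpha\in[0,1]$, put
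\[
s_A(u,\alpha):=\max_{x\in A_\alpha}\langle u,x\rangle,
\qquad \|A\|:=\max_{x\in A_0}\|x\|.
\]
We need two properties of the support function $s_A$.
\begin{itemize}
\item[(S1)] $|s_A(u,\alpha)|\le\|A\|$ and
$|s_A(u,\alpha)-s_A(v,\alpha)|\le\|A\|\,\|u-v\|$.
\item[(S2)] $s_A(u,\cdot)$ is non-increasing, left-continuous on $(0,1]$ and
right-continuous at $0$.
\end{itemize}
Property (S1) follows from the Cauchy--Schwarz inequality. In (S2), monotonicity holds
because the levels are nested, and continuity at $0$ by the definition of $A_0$. If
$\alpha_k\uparrow\alpha>0$, maximizers of $\langle u,\cdot\rangle$ over the sets
$A_{\alpha_k}$ have a cluster point in $\bigcap_kA_{\alpha_k}=A_\alpha$, which gives
left-continuity.

To avoid special cases, we set $s_A(u,\alpha):=s_A(u,0)$ for $\alpha<0$ and
$s_A(u,\alpha):=s_A(u,1)$ for $\alpha>1$. The right limit
\[
s_A(u,\alpha+):=\lim_{\beta\downarrow\alpha}s_A(u,\beta)
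\]
always exists, and it may differ from $s_A(u,\alpha)$ when $0<\alpha<1$.

For $r\in[1,\infty)$, the distance $\rho_r(A,B)$ is the $L^r$ norm of $s_A-s_B$ under
the uniform probability on $\Sp\times[0,1]$. The distance $d_r(A,B)$ is the
$L^r[0,1]$ norm of the Hausdorff distance $\alpha\mapsto d_H(A_\alpha,B_\alpha)$, and
$d_\infty(A,B)$ is the supremum of this function. Since
$|s_A(u,\alpha)-s_B(u,\alpha)|\le d_H(A_\alpha,B_\alpha)$, we have
\begin{equation}\label{metrics}
\rho_1\le\rho_r\le d_r\le d_\infty .
\end{equation}

A fuzzy random variable \citep{puri} is a measurable map $\X$ from a probability
space $(\Omega,\mathcal A,\mathbb P)$ to $\Fc$, endowed with the $\sigma$-algebra
generated by the level maps. Its distribution is denoted by $P$. We regard
\[
s(u,\alpha):B\mapsto s_B(u,\alpha),\qquad
s(u,\alpha+):B\mapsto s_B(u,\alpha+),\qquad
R:B\mapsto\|B\|
\]
as real random variables on $(\Fc,P)$. As in GNT, $\X$ is called \emph{continuous},
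written $\X\in C^0[\Fc]$, if $s(u,\alpha)$ has a continuous distribution function
for every $(u,\alpha)\in\Sp\times[0,1]$.

\section{Main results}\label{results}

The fuzzy Tukey depth of $A\in\Fc$ with respect to $\X$ is
\begin{equation}\label{depth}
D_{FT}(A;\X):=\inf_{u\in\Sp,\ \alpha\in[0,1]}
\min\bigl\{P\bigl(s(u,\alpha)\le s_A(u,\alpha)\bigr),\,
P\bigl(s(u,\alpha)\ge s_A(u,\alpha)\bigr)\bigr\}.
\end{equation}

\subsection{Upper-semicontinuity}

A real function $D$ on a metric space is upper semicontinuous if
$\limsup_kD(A_k)\le D(A)$ whenever $A_k\to A$ or, equivalently, if every set
$\{D\ge c\}$ is closed. The next result comprises Theorem~3.3 and Corollaries~3.4
and~3.5 of GNT.

\begin{theorem}\label{usc}
Let $\X$ be any fuzzy random variable. Then $D_{FT}(\cdot;\X)$ is upper
semicontinuous for each of the metrics $d_\infty$, $d_r$ and $\rho_r$,
$r\in[1,\infty)$.
\end{theorem}

\subsection{Consistency of the sample depth}

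Let $\X_1,\X_2,\ldots$ be independent copies of $\X$, and let $P_n$ be the empirical
distribution of $\mathscr X:=\{\X_1,\ldots,\X_n\}$. The sample depth
$D^n_{FT}(A;\mathscr X)$ is given by \eqref{depth} with $P_n$ in place of $P$. Its
error is controlled by
\[
\kappa(\X):=\sup_{u\in\Sp,\ \alpha\in[0,1],\ t\in\R}
\max\bigl\{P\bigl(s(u,\alpha)=t\bigr),\,P\bigl(s(u,\alpha+)=t\bigr)\bigr\}.
\]
Below, ``almost surely'' means ``on some event of probability one'', so the suprema
need not be measurable.

\begin{theorem}\label{main}
Let $\X$ be any fuzzy random variable. Then
\begin{equation}\label{bound}
\limsup_{n\to\infty}\ \sup_{A\in\Fc}
\bigl|D_{FT}(A;\X)-D^n_{FT}(A;\mathscr X)\bigr|\le\kappa(\X),
\quad\text{almost surely }[\mathbb P].
\end{equation}
\end{theorem}

The case $\kappa(\X)=0$ is the corrected form of Theorem~3.7 of GNT.

\begin{corollary}\label{consistency}
Let $\X\in C^0[\Fc]$, and suppose that $s(u,\alpha+)$ has a continuous distribution
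function for all $u\in\Sp$ and $\alpha\in(0,1)$. Then
\[
\sup_{A\in\Fc}\bigl|D_{FT}(A;\X)-D^n_{FT}(A;\mathscr X)\bigr|\longrightarrow0,
\quad\text{almost surely }[\mathbb P].
\]
\end{corollary}

\begin{remark}
The second assumption follows from the first if, for each fixed $(u,\alpha)$, we have
$s(u,\alpha+)=s(u,\alpha)$ almost surely. This covers all data whose levels vary
continuously with $\alpha$, such as triangular and trapezoidal fuzzy numbers and
crisp convex sets. It also allows jumps at random levels, provided that no fixed level
carries a jump with positive probability.
\end{remark}

\subsection{Sharpness of the bound}

The second assumption of Corollary~\ref{consistency} cannot be omitted, even if only
pointwise consistency is sought.

\begin{proposition}\label{counter}
Let $p\ge1$ and $q\in(0,1/2]$. There exist $\X\in C^0[\Fc]$ with $\kappa(\X)=q$ and
fuzzy sets $A^c$, $c\in(0,1)$, such that, for each $c$,
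\[
D_{FT}(A^c;\X)=cq
\qquad\text{and}\qquad
D^n_{FT}(A^c;\mathscr X)=0\ \text{ for all $n$, almost surely }[\mathbb P].
\]
In particular, equality holds in \eqref{bound}. There also exist $\X\in C^0[\Fc]$ and
a fuzzy set of depth $1/2$ whose sample depth is almost surely $0$ for all $n$.
\end{proposition}

\begin{remark}
The argument for Theorem~3.7 of GNT fails at two points of its Step~2. First, a
monotone sequence of levels is assumed, without loss of generality, to increase. Along
a decreasing sequence the limit is $s(u,\alpha+)$, for which Requirement~(c) of their
Step~3 can fail. Second, the failure of uniform convergence in probability is taken to
be witnessed by non-random directions and levels. In general these depend on the
sample, as they do in the proof of Proposition~\ref{counter}.
\end{remark}

\section{Proofs of the results in Section \ref{results}}\label{proofs}

\begin{proof}[Proof of Theorem \ref{usc}]
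For a real random variable $Z$ on $(\Fc,P)$, let
$h(Z):=\min\{P(Z\le0),P(Z\ge0)\}$. If $Z_k\to Z$ pointwise, then
$\limsup_k\{Z_k\le0\}\subseteq\{Z\le0\}$, and likewise for $\ge$. By Fatou's lemma,
\begin{equation}\label{fatou}
h(Z)\ge\limsup_kh(Z_k).
\end{equation}

By \eqref{metrics}, it suffices to show that $\rho_1(A_k,A)\to0$ and
$D_{FT}(A_k;\X)\ge c$ for all $k$ imply $D_{FT}(A;\X)\ge c$. Along a subsequence,
$s_{A_k}\to s_A$ on a set $N\subseteq\Sp\times[0,1]$ which has full measure and is
therefore dense. By \eqref{fatou},
\begin{equation}\label{onN}
h\bigl(s(u,\alpha)-s_A(u,\alpha)\bigr)\ge c
\end{equation}
for $(u,\alpha)\in N$. An arbitrary $(u,\alpha)$ is a limit of points
$(u_k,\alpha_k)\in N$, which can be chosen with $\alpha_k<\alpha$ if $\alpha>0$. By
(S1) and (S2), $s_B(u_k,\alpha_k)\to s_B(u,\alpha)$ for every $B\in\Fc$, including
$B=A$. Hence \eqref{fatou} extends \eqref{onN} to all $(u,\alpha)$, that is,
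$D_{FT}(A;\X)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal H$ consist of the subsets $\{s(u,\alpha)\le t\}$ and
$\{s(u,\alpha)<t\}$ of $\Fc$, for $(u,\alpha,t)\in\Sp\times[0,1]\times\R$. The two
depths of $A$ are the infima of $P$ and of $P_n$ over one and the same family, made of
members of $\mathcal H$ and complements of such members. Therefore
\begin{equation}\label{reduction}
\sup_{A\in\Fc}\bigl|D_{FT}(A;\X)-D^n_{FT}(A;\mathscr X)\bigr|
\le\sup_{H\in\mathcal H}|P_n(H)-P(H)|.
\end{equation}

Fix $\eps>\kappa(\X)$. Call a pair of measurable sets $C\subseteq C'$ with
$P(C'\setminus C)<\eps$ a \emph{bracket}, and say that it covers $H$ if
$C\subseteq H\subseteq C'$. In that case
\[
|P_n(H)-P(H)|\le\eps+\max\bigl\{|P_n(C)-P(C)|,\,|P_n(C')-P(C')|\bigr\},
\]
and the maximum tends to $0$ almost surely by the strong law of large numbers. It is
thus enough to cover $\mathcal H$ by finitely many brackets: the upper limit of
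\eqref{reduction} is then almost surely at most $\eps$, and we let
$\eps\downarrow\kappa(\X)$ along a sequence.

Choose $T>0$ with $P(R>T)<\eps$. By (S1), the brackets $(\emptyset,\{R>T\})$ and
$(\{R\le T\},\Fc)$ cover the members of $\mathcal H$ with $|t|>T$. The remaining
parameters form the compact set $\Theta:=\Sp\times[0,1]\times[-T,T]$.

Fix $(u,\alpha,t)\in\Theta$ and, for $\delta>0$, put
\[
e_\delta:=\delta(R+1)+\bigl[s(u,\alpha-\delta)-s(u,\alpha)\bigr]
+\bigl[s(u,\alpha+)-s(u,\alpha+\delta)\bigr].
\]
By (S2), the three summands are non-negative and decrease pointwise to $0$ as
$\delta\downarrow0$. Let $(v,\beta,\tau)\in\Theta$ satisfy
$\|v-u\|,|\beta-\alpha|,|\tau-t|<\delta$, and set
\[
Y:=\begin{cases}
s(u,\alpha)-t&\text{if }\beta\le\alpha,\\
s(u,\alpha+)-t&\text{if }\beta>\alpha.
\end{cases}
\]
Replacing $v$ by $u$ and $\tau$ by $t$ changes $s(v,\beta)-\tau$ by at most
$\delta(R+1)$, by (S1). By monotonicity, $s(u,\beta)-t$ differs from $Y$ by at most
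one of the other two summands of $e_\delta$. Hence
$|s(v,\beta)-\tau-Y|\le e_\delta$, and so
\[
\{Y<-e_\delta\}\subseteq\{s(v,\beta)<\tau\}\subseteq\{s(v,\beta)\le\tau\}
\subseteq\{Y\le e_\delta\}.
\]
The outer sets differ by $\{|Y|\le e_\delta\}$, whose probability decreases to
$P(Y=0)\le\kappa(\X)<\eps$ as $\delta\downarrow0$. For $\delta$ small enough, they
therefore form a bracket for both choices of $Y$.

Every point of $\Theta$ thus has a neighbourhood whose members of $\mathcal H$ are
covered by two brackets. Finitely many of these neighbourhoods cover $\Theta$, which
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
The construction makes sense for every $q\in(0,1]$. The intervals
$I_k:=(1/2+2^{-k-1},\,1/2+2^{-k}]$, $k\ge1$, partition $(1/2,1]$. Given a sequence
$x=(x_0,x_1,\ldots)$ in $(0,1)$, define, for $\alpha\in[0,1]$,
\[
r_x(\alpha):=\begin{cases}
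1-2^{-k}(2-x_k)&\text{if }x_0\le q\text{ and }\alpha\in I_k,\\
1+x_0&\text{if }x_0>q\text{ or }\alpha\le1/2.
\end{cases}
\]
The first value lies in $(1-2^{1-k},1-2^{-k})$. Hence $r_x$ is positive,
non-increasing, left-continuous and constant on $[0,1/2]$. It follows that
\[
B_x(y):=\sup\{\alpha\in[0,1]:\|y\|\le r_x(\alpha)\},\qquad\sup\emptyset:=0,
\]
is a fuzzy set whose $\alpha$-level is the closed ball of radius $r_x(\alpha)$ centred
at the origin. In particular, $s_{B_x}(u,\alpha)=r_x(\alpha)$.

Let $\X:=B_\xi$, where $\xi_0,\xi_1,\ldots$ are independent and uniform on $(0,1)$.
Its levels are balls with measurable radii, so $\X$ is a fuzzy random variable. Each
$r_\xi(\alpha)$ has no atoms, because $1+\xi_0$ and $1-2^{-k}(2-\xi_k)$ have none. Thus
$\X\in C^0[\Fc]$. At each $\alpha\ne1/2$, the right limit equals $r_\xi(\beta)$ for
some non-random $\beta$. The right limit at $1/2$ equals $1$ if $\xi_0\le q$, and
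$1+\xi_0$ otherwise. Therefore $\kappa(\X)=q$.

Now let $q\le1/2$ and $A^c:=B_{(q,c,c,\ldots)}$. The event
$\{s_\X(u,\alpha)\le s_{A^c}(u,\alpha)\}$ is $\{\xi_0\le q\}$ if $\alpha\le1/2$, and
$\{\xi_0\le q,\ \xi_k\le c\}$ if $\alpha\in I_k$. As ties have probability zero,
\[
D_{FT}(A^c;\X)=\min\{q,\,1-q,\,cq,\,1-cq\}=cq.
\]
Write $\X_i=B_{\xi^i}$, where the $\xi^i$ are independent copies of $\xi$, and fix
$n$. The events
\[
E_k:=\{\xi^1_k>c,\ldots,\xi^n_k>c\},\qquad k\ge1,
\]
are independent and have the same probability $(1-c)^n>0$, so almost surely one of
them occurs. On $E_k$ we have $s_{\X_i}(u,\alpha)>s_{A^c}(u,\alpha)$ for all $i\le n$
and $\alpha\in I_k$, whence $D^n_{FT}(A^c;\mathscr X)=0$. Almost surely this holds for
all $n$ and all rational $c$ at once. Letting $c\uparrow1$ and using
Theorem~\ref{main} gives equality in \eqref{bound}.

For the last assertion, take $q=1$ and $A:=B_{(1/2,1/2,\ldots)}$. Each
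$s_\X(u,\alpha)$ is then uniform on an interval with midpoint $s_A(u,\alpha)$, so
$D_{FT}(A;\X)=1/2$. The events $E_k$ with $c=1/2$ show that the sample depth of $A$ is
almost surely $0$ for all $n$.
\end{proof}

\section{Concluding remarks}\label{conclusions}

We have understood continuity of $\X$ as continuity of the distributions of
$s(u,\alpha)$, which is how GNT use it in their proof. Understanding it as continuity
of the paths $(u,\alpha)\mapsto s_\X(u,\alpha)$ would not make their statement true
either. To see this, take balls of radius $1$ for $\alpha\le1/2$ and of radius
$1-2^{-k}(2-\xi_k)$ at $\alpha=1/2+2^{-k}$, $k\ge1$, interpolating the radius linearly
in between. The paths are continuous, and each radius is symmetrically distributed
about its value at $\xi=(1/2,1/2,\ldots)$. The fuzzy set with those radii has depth
$1/2$, and the events $E_k$ with $c=1/2$ again give it sample depth $0$. If both kinds
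of continuity are required, the statement is true and is contained in
Corollary~\ref{consistency}.

The condition $\kappa(\X)=0$ is not necessary for the consistency of an individual
$\X$, as a constant $\X$ shows. Proposition~\ref{counter} shows that no condition of
the form $\kappa(\X)\le q$ with $q>0$ can replace it, even within $C^0[\Fc]$.

Independence enters the proof of Theorem~\ref{main} only through the strong law for
fixed events. By Birkhoff's ergodic theorem, the theorem and its corollary therefore
hold for stationary ergodic samples as well.

Finally, GNT derive the consistency of deepest points (their Theorem~3.9 and
Corollary~3.10) from their Theorem~3.7. We neither prove nor disprove those statements
here.

\begin{thebibliography}{99}

\bibitem[Blum(1955)]{blum}
Blum, J.~R. (1955). On the convergence of empiric distribution functions.
\emph{Ann. Math. Statist.} 26, 527--529.

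\bibitem[DeHardt(1971)]{dehardt}
DeHardt, J. (1971). Generalizations of the Glivenko--Cantelli theorem.
\emph{Ann. Math. Statist.} 42, 2050--2055.

\bibitem[Donoho and Gasko(1992)]{donoho}
Donoho, D.~L. and Gasko, M. (1992). Breakdown properties of location estimates based
on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20, 1803--1827.

\bibitem[Gijbels and Nagy(2015)]{gijbels}
Gijbels, I. and Nagy, S. (2015). Consistency of non-integrated depths for functional
data. \emph{J. Multivariate Anal.} 140, 259--282.

\bibitem[Gonz\'alez-de-la-Fuente et~al.(2022a)]{gnta}
Gonz\'alez-de-la-Fuente, L., Nieto-Reyes, A. and Ter\'an, P. (2022a). Statistical
depth for fuzzy sets. \emph{Fuzzy Sets and Systems} 443, 58--86.

\bibitem[Gonz\'alez-de-la-Fuente et~al.(2022b)]{gntb}
Gonz\'alez-de-la-Fuente, L., Nieto-Reyes, A. and Ter\'an, P. (2022b). Properties of
statistical depth with respect to compact convex random sets. The Tukey depth.
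arXiv:2206.14490.

\bibitem[Gonz\'alez-de-la-Fuente et~al.(2026)]{gnt}
Gonz\'alez-de-la-Fuente, L., Nieto-Reyes, A. and Ter\'an, P. (2026). On the continuity
of the Tukey depth function for fuzzy data. arXiv:2609.18322.

\bibitem[Kuelbs and Zinn(2013)]{kz13}
Kuelbs, J. and Zinn, J. (2013). Concerns with functional depth.
\emph{ALEA Lat. Am. J. Probab. Math. Stat.} 10, 831--855. Theorem numbering as in
arXiv:1310.0045.

\bibitem[Kuelbs and Zinn(2015)]{kz15}
Kuelbs, J. and Zinn, J. (2015). Half-region depth for stochastic processes.
\emph{J. Multivariate Anal.} 142, 86--105.

\bibitem[Mosler and Polyakova(2012)]{mosler}
Mosler, K. and Polyakova, Y. (2012). General notions of depth for functional data.
arXiv:1208.1981.

\bibitem[Puri and Ralescu(1986)]{puri}
Puri, M.~L. and Ralescu, D.~A. (1986). Fuzzy random variables.
\emph{J. Math. Anal. Appl.} 114, 409--422.

\bibitem[Tukey(1975)]{tukey}
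Tukey, J.~W. (1975). Mathematics and the picturing of data. In \emph{Proceedings of
the International Congress of Mathematicians (Vancouver, 1974)}, Vol.~2, 523--531.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
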